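\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rem}[The]{Remark}
\newtheorem{Exa}[The]{Example}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Fbar{\overline{F}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\vv{\boldsymbol{v}}
\def\ww{\boldsymbol{w}}
\def\pp{\boldsymbol{p}}
\def\av{\boldsymbol{a}}
\def\bv{\boldsymbol{b}}
\def\XX{\boldsymbol{X}}
\def\YY{\boldsymbol{Y}}
\def\UU{\boldsymbol{U}}
\def\xxi{\boldsymbol{\xi}}
\def\ttheta{\boldsymbol{\theta}}
\def\ddelta{\boldsymbol{\delta}}
\def\One{\boldsymbol{1}}
\def\Zero{\boldsymbol{0}}

\begin{document}
\title{On Rapid Variation of Quasi-Concave and Totally Positive Densities}
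\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closure theorem of Li states that a multivariate density which varies rapidly, locally uniformly, has joint tails given by the integral of its tail density. We show that this can fail for a mixture of two log-concave densities. We then prove it for all densities that satisfy the midpoint inequality of quasi-concavity, or the inequality of total positivity, up to a constant factor. For these densities, almost everywhere convergence to a positive finite limit suffices and no marginal condition is needed. If the limit is integrable on upper orthants, the tails converge there in total variation, with all moments. We also prove the converse implication for limits of full support, when the density is quasi-concave, or is totally positive with rapidly varying marginal densities. As an application, we correct and extend the known tail density formula for light-tailed skew-elliptical distributions.

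\medskip\noindent
\textbf{Key words and phrases}: Tail density, Gumbel max-domain of attraction, quasi-concavity, total positivity, copula, skew-elliptical distribution.
\end{abstract}

\section{Introduction and preliminaries}
\label{S1}

Limit theorems for multivariate extremes are formulated through tail probabilities, while a model is usually given by its density. For heavy tails, the passage from the density to the probabilities is the theorem of de Haan and Resnick \cite{HR87}; see also \cite{HO84}, and \cite{Li25} for operator norming. There the rescaled density is required to converge uniformly on the whole unit sphere of the cone, up to its boundary. For light tails, Li \cite[Theorem 2.9]{Li21}, building on \cite{LH15,JL19}, stated the following closure property. Suppose that $\XX$ has density $f$, that its marginal densities are tail equivalent and of Gumbel type, and that
\begin{equation}
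\label{Li1}
\frac{f(t\One+m(t)\xx)}{m^{-d}(t)V^{\kappa}(t)}\to\lambda(\xx)>0,\quad t\to\infty,
\end{equation}
locally uniformly on $\R^d$, with $m$ self-neglecting and $V$ rapidly varying. Then
\begin{equation}
\label{Li2}
\frac{\P(\XX>t\One+m(t)\xx)}{V^{\kappa}(t)}\to\int_{[\xx,\infty)}\lambda(\yy)\,{\rm d}\yy,\quad \xx\in\R^d.
\end{equation}

This paper repairs and strengthens that statement. Some global hypothesis is unavoidable: \eqref{Li1} sees only a thin tube around the diagonal, and \eqref{Li2} can fail even in its order of magnitude (Example \ref{counter}). We show that it is enough to have, for some $\omega>0$ and on some upper orthant, one of the two inequalities
\[
f\Big(\frac{\xx+\yy}{2}\Big)\ge\omega\min\{f(\xx),f(\yy)\},\qquad
f(\xx\vee\yy)f(\xx\wedge\yy)\ge\omega f(\xx)f(\yy).
\]
The first covers all quasi-concave densities and their marginals, and the second covers all densities that are multivariate totally positive of order two (MTP$_2$). Under either one, the main result (Theorem \ref{main}) dispenses with local uniformity, with continuity and with all assumptions on the margins, and it allows each coordinate its own scale. When $\lambda$ is integrable on upper orthants, it upgrades \eqref{Li2} to convergence in total variation with arbitrary polynomial weights. For quasi-concave densities, and for MTP$_2$ densities under a marginal condition, we also recover \eqref{Li1} from the joint survival function, provided that the limit has full support (Theorem \ref{converse}). In these cases rapid variation of the density and of the distribution are equivalent.

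Shape conditions have a long history in this subject. Balkema and Embrechts \cite{BE07} obtain $L^1$ limit theorems for exceedances over half-spaces from densities with convex level sets. Balkema and Nolde \cite{BN10,BN12} study asymptotic independence and dependence when the level sets have a common or limiting shape; no such shape is assumed here. For log-concave densities, weak convergence is known to imply convergence of the densities under an exponential envelope \cite{CS10}, so the log-concave case of our results is close to known facts. That argument uses concavity of $\log f$, which is not available in our classes. Total positivity of the limit laws of extremes is studied in \cite{REZ23}, and tail densities of copulas are related to tail dependence functions under uniform convergence assumptions in \cite{LW13,LH15}. We borrow the four functions theorem \cite{KR80} and a level set inequality of the type introduced by Dancs and Uhrin \cite{DU80}. The converse follows the pattern of the univariate monotone density theorem \cite{BGT87}, except that approximate monotonicity is derived and not assumed.

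Section \ref{S2} contains the counterexample and the closure theorem, and Section \ref{S3} the converse and its copula form. Skew-elliptical distributions are treated in Section \ref{S4}, and Section \ref{S5} has some final comments. We first fix notation and collect the tools.

Throughout, $d\ge2$. Vectors are rows, operations on them are componentwise, and $\|\cdot\|$ is the maximum norm. A \emph{box} is a product of compact intervals, and $|A|$ is the Lebesgue measure of a set $A$. The vector $\XX$ has distribution $F$, survival function $\Fbar$ and a fixed finite Borel density $f$, and $F(A)=\P(\XX\in A)$. A positive continuous function $m(t)=o(t)$ is \emph{self-neglecting} if $m(t+m(t)x)/m(t)\to1$, and a positive measurable $V$ belongs to $\Gamma_{-1}(m)$ if $V(t+m(t)x)/V(t)\to e^{-x}$. Both limits are understood locally uniformly in $x$, which is automatic; see \cite{Bloom76,Omey13}.

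\begin{Def}
\label{norm}
A \emph{normalization of order} $\kappa>0$ consists of a $C^1$ curve $\bv:[0,\infty)\to\R^d$, with $\av:=\bv'>\Zero$ and $b_i(s)\to\infty$ for all $i$, and a positive measurable function $W$, such that
\[
\frac{a_i(s+z)}{a_i(s)}\to1,\qquad \frac{W(s+z)}{W(s)}\to e^{-\kappa z},\quad s\to\infty,
\]
locally uniformly in $z\in\R$. Given a normalization, we put
\[
T_s\xx=\bv(s)+\av(s)\xx,\qquad \mu_s(A)=\frac{F(T_sA)}{W(s)},\qquad
\lambda_s(\xx)=\frac{f(T_s\xx)\prod_{i=1}^da_i(s)}{W(s)},
\]
so that $\lambda_s$ is the density of $\mu_s$.
\end{Def}

\begin{Rem}
\label{time}
The setting of \eqref{Li1}, with $V\in\Gamma_{-1}(m)$, is a special case. Define $t(s)$ by $s=\int_{t_0}^{t(s)}{\rm d}v/m(v)$. Then $t(s)\to\infty$ and $t'(s)=m(t(s))$. Since $\int_t^{t+m(t)x}{\rm d}v/m(v)\to x$, we have $t(s+z)=t(s)+m(t(s))(z+o(1))$ locally uniformly. Hence $\bv(s)=t(s)\One$ and $W(s)=V^\kappa(t(s))$ form a normalization, and $\lambda_s(\xx)$ is the left side of \eqref{Li1}. A different function $m_i$ may also be used in each coordinate.
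\end{Rem}

A normalization is fixed from now on. By Definition \ref{norm},
\begin{equation}
\label{shift}
T_s^{-1}T_{s+z}\xx\to\xx+z\One\quad\mbox{locally uniformly in }(\xx,z).
\end{equation}
Iteration over unit steps gives the usual Potter bounds. For each $\epsilon>0$ and all sufficiently large $s$ and $u$,
\begin{gather}
a_i(u)\le2e^{\epsilon|u-s|}a_i(s),\qquad
|b_i(u)-b_i(s)|\le2\min\{|u-s|,\epsilon^{-1}\}\,e^{\epsilon|u-s|}a_i(s),\label{potter1}\\
W(u)\le2e^{-\kappa(u-s)/2}W(s)\quad\mbox{if }u\ge s.\label{potter2}
\end{gather}
We write $\mu_s\stackrel{v}{\to}\mu$ for vague convergence on $\R^d$ to a Radon measure. It says nothing about mass near infinity.

\begin{Lem}
\label{homog}
If $\mu_s\stackrel{v}{\to}\mu$, then
\begin{equation}
\label{stab}
\mu(A+z\One)=e^{-\kappa z}\mu(A),\quad z\in\R,
\end{equation}
for all Borel sets $A$, and the hyperplanes $\{x_i=\mathrm{const}\}$ are $\mu$-null. Moreover, $\mu_s(A_s)\to\mu(A)$ whenever the vertices of the boxes $A_s$ converge to those of the box $A$.
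\end{Lem}

\begin{proof}
For continuous $\psi$ with compact support, \eqref{shift} yields
\[
\int\psi\,{\rm d}\mu_{s+z}=\frac{W(s)}{W(s+z)}\int\psi(T_{s+z}^{-1}T_s\xx)\,\mu_s({\rm d}\xx)\to e^{\kappa z}\int\psi(\xx-z\One)\,\mu({\rm d}\xx),
\]
which is \eqref{stab}. A hyperplane $\{x_i=\mathrm{const}\}$ of positive measure would have uncountably many disjoint translates of positive measure, contrary to $\sigma$-finiteness. So boxes have null boundaries, and the last claim follows by squeezing $A_s$ between fixed boxes.
\end{proof}

In particular, $\mu([\xx,\infty))$ is finite for all $\xx$ or for none. Also, for a box $A$, the function $\mu(\xx+A)$ is continuous and $\mu_s(\xx+A)\to\mu(\xx+A)$ locally uniformly in $\xx$.

\begin{Lem}
\label{tools}
Let $h_1,\dots,h_4$ be nonnegative integrable Borel functions on $\R^k$.
\begin{enumerate}
\item If $h_3((\xx+\yy)/2)\ge\omega\min\{h_1(\xx),h_2(\yy)\}$ for all $\xx,\yy$, where $\omega>0$, then $\int h_3\ge2^{-k}\omega\min\{\int h_1,\int h_2\}$.
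\item If $h_1(\xx)h_2(\yy)\le h_3(\xx\vee\yy)h_4(\xx\wedge\yy)$ for all $\xx,\yy$, then $\int h_1\int h_2\le\int h_3\int h_4$.
\end{enumerate}
\end{Lem}

\begin{proof}
Part (2) is the four functions theorem \cite[Theorem 2.1]{KR80}. For (1), compare \cite{DU80}. We may assume that $\sup h_1\le\sup h_2$. For $0<v<\sup h_1$, choose $\yy$ with $h_2(\yy)>v$. Then $\{h_3>\omega v\}\supset(\{h_1>v\}+\yy)/2$, so that $|\{h_3>\omega v\}|\ge2^{-k}|\{h_1>v\}|$. Now integrate over $v$.
\end{proof}

\section{Rapid variation from densities to distributions}
\label{S2}

We begin by showing that local uniformity does not control the joint tail.

\begin{Exa}
\label{counter}
Let $1<\beta<\gamma\le d$, let $\varphi$ be the standard normal density, and put
\[
f(\yy)=2^{-d-1}e^{-\sum_i|y_i|}+\frac{\gamma}{4}\,e^{-\gamma|y_1|}\prod_{j=2}^d\varphi(y_j-\beta y_1).
\]
This is an equal mixture of two densities, each log-concave and MTP$_2$. In the second one, $Y_1$ is Laplace with rate $\gamma$ and $Y_j=\beta Y_1+Z_j$ with independent standard normal $Z_j$, so its marginal densities are $O(e^{-\gamma t/\beta})$. Hence the marginal densities of $f$ are continuous and asymptotic to $e^{-t}/4$, and the copula density is positive and continuous on $(0,1)^d$. For bounded $\xx$, the second term of $f(t\One+\xx)$ decays faster than any exponential in $t$. Thus \eqref{Li1} holds locally uniformly with
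\[
m(t)=1,\quad V(t)=e^{-t},\quad\kappa=d,\quad\lambda(\xx)=2^{-d-1}e^{-\sum_ix_i}.
\]
Given $Y_1>t+x_1$, the probability that $Y_j>t+x_j$ for all $j$ tends to one. Therefore
\[
\frac{\P(\XX>t\One+\xx)}{V^\kappa(t)}=\int_{[\xx,\infty)}\lambda(\yy)\,{\rm d}\yy+\Big(\frac14+o(1)\Big)e^{(d-\gamma)t}e^{-\gamma x_1}.
\]
For $\gamma<d$ the limit is infinite, although the integral is finite. For $\gamma=d$ the limit is finite and exceeds the integral. In both cases \eqref{Li2} fails. When $\gamma=d$ the tail dependence function exists but is discontinuous at the face $\{w_2=0\}$, whereas continuity there is used in the proof of \cite[Proposition 2.8]{Li21}.
\end{Exa}

What is missing is tightness, as the following elementary criterion shows. Put $E_K=\{\xx\ge\Zero:\|\xx\|>K\}$.

\begin{Pro}
\label{criterion}
Let $\mu_s\stackrel{v}{\to}\mu$ and $\mu([\Zero,\infty))<\infty$. Then $\mu_s([\xx,\infty))\to\mu([\xx,\infty))$ for all $\xx\in\R^d$ if and only if
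\begin{equation}
\label{tight}
\lim_{K\to\infty}\limsup_{s\to\infty}\mu_s(E_K)=0.
\end{equation}
\end{Pro}

\begin{proof}
Convergence at $\xx=\Zero$ and Lemma \ref{homog} give $\mu_s(E_K)\to\mu(E_K)$, and hence \eqref{tight}. Conversely, fix $\xx$ and $z>\|\xx\|$. By \eqref{shift}, for large $s$ the affine map $T_{s-z}^{-1}T_s$ sends $\{\yy\ge\xx:\|\yy\|>2K\}$ into $E_K$ for every $K\ge\|\xx\|$. Thus
\begin{equation}
\label{transfer}
\mu_s\{\yy\ge\xx:\|\yy\|>2K\}\le2e^{\kappa z}\mu_{s-z}(E_K),\quad K\ge\|\xx\|.
\end{equation}
The rest of $[\xx,\infty)$ is a box, to which Lemma \ref{homog} applies.
\end{proof}

Condition \eqref{tight} involves the very probabilities that one wishes to estimate. The following conditions involve only the density, and do not depend on the normalization.

\begin{Def}
The density $f$ satisfies the \emph{midpoint condition} (M), respectively the \emph{lattice condition} (L), if there are $\omega\in(0,1]$ and an orthant $O=[\yy_0,\infty)$ such that for all $\xx,\yy\in O$,
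\begin{align}
f\big((\xx+\yy)/2\big)&\ge\omega\min\{f(\xx),f(\yy)\},\tag{M}\\
f(\xx\vee\yy)f(\xx\wedge\yy)&\ge\omega f(\xx)f(\yy).\tag{L}
\end{align}
\end{Def}

\begin{Rem}
\label{classes}
\begin{enumerate}
\item A function is \emph{quasi-concave} if its upper level sets are convex. Such a density satisfies (M) with $\omega=1$. Quasi-concavity can be lost by integrating out variables. However, if $h$ is quasi-concave on $O\times\R^k$ and $f(\yy)=\int h(\yy,\vv)\,{\rm d}\vv$, then (M) holds with $\omega=2^{-k}$, by Lemma \ref{tools} (1).
\item A density is MTP$_2$ if the inequality in (L) holds on all of $\R^d$ with $\omega=1$.
\item Both conditions survive multiplication of $f$ by any Borel function bounded away from $0$ and $\infty$.
\item For boxes $A,B\subset O$, the elementwise combinations $(A+B)/2$, $A\vee B$ and $A\wedge B$ are again boxes. Applied to restrictions of $f$, Lemma \ref{tools} shows that (M) and (L) imply, respectively,
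\begin{align}
F\big((A+B)/2\big)&\ge\omega_1\min\{F(A),F(B)\},\qquad\omega_1:=2^{-d}\omega,\label{Mset}\\
F(A\vee B)F(A\wedge B)&\ge\omega F(A)F(B).\label{Lset}
\end{align}
\end{enumerate}
\end{Rem}

The next proposition is the central estimate. In both cases, mass far from the curve $\bv$ forces mass into a bounded window around the curve, where the limit $\mu$ controls it.

\begin{Pro}
\label{bound}
Let $f$ satisfy {\rm(M)} or {\rm(L)}, and let $\mu_s\stackrel{v}{\to}\mu\ne0$ with $\mu([\Zero,\infty))<\infty$. For every $N>0$ there are constants $C_N$ and $s_0$ such that
\[
\mu_s(E_K)\le C_NK^{-N},\quad K\ge1,\ s\ge s_0.
\]
\end{Pro}

\begin{proof}
Since $\mu_s$ is eventually bounded on each compact set, it suffices to consider large $K$. By \eqref{stab} there is $h>0$ with $2\eta:=\mu([0,h]^d)>0$. Put $B_u=[\bv(u),\bv(u+h)]$. By Lemma \ref{homog},
\begin{equation}
\label{anchor}
F(B_u)\ge\eta W(u)\quad\mbox{for large }u.
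\end{equation}
All boxes to which \eqref{Mset} or \eqref{Lset} is applied below lie in $[\bv(s),\infty)$, and so in $O$ for large $s$.

\smallskip
(1) Suppose that (M) holds. Fix $L\ge h$ with $e^{\kappa L}>1/\omega_1$, so that
\begin{equation}
\label{step}
W(u)\ge W(u+L)/\omega_1\quad\mbox{for large }u.
\end{equation}
Put $D=12L+1$. Since $\mu([-D\One,\infty))<\infty$, there is $R\ge1$ such that the compact set
\[
S=\{\yy\ge-D\One:\ R\le\max_iy_i\le2(R+D)+1\}
\]
has $\mu(S)<\eta$. Then
\begin{equation}
\label{window}
\mu_u(S)<\eta\quad\mbox{for large }u.
\end{equation}
Let $M\ge2L$ and $\epsilon=1/(4M)$, and note that $e^{\epsilon L}<4/3$. Choose $s_0$ beyond which \eqref{potter1}, \eqref{potter2} and \eqref{anchor}--\eqref{window} hold, and let $s\ge s_0$.

Take $\xx\ge\Zero$ with $\rho:=\|\xx\|>1$, and put
\[
A=T_s(\xx+[0,1]^d),\qquad u=s+M\log\rho,\qquad\xx'=\av(s)\xx/\av(u)\ge\Zero.
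\]
Since $e^{\epsilon(u-s)}=\rho^{1/4}$, \eqref{potter1} gives
\[
\tfrac12\rho^{3/4}\le\|\xx'\|\le2\rho^{5/4},\qquad T_u^{-1}A\subset\xx'+[-\Delta,\Delta]^d,\quad\Delta:=2\rho^{1/4}(1+M\log\rho).
\]
Let $n$ be the integer with $R+D\le2^{-n}\|\xx'\|<2(R+D)$. Then $\rho^{3/4}/(4(R+D))\le2^n\le\rho^{5/4}$. Hence there is $\rho_0$, independent of $s$, such that for $\rho\ge\rho_0$,
\[
1\le n\le2\log\rho,\qquad2^{-n}\Delta\le1,\qquad u-nL\ge s.
\]

We pull $A$ towards the curve by $n$ successive halvings. Put $A_n=A$ and
\[
A_{j-1}=(A_j+B_{u-jL})/2,\quad j=n,\dots,1.
\]
Then $A_0=2^{-n}A+\sum_{j=1}^n2^{-j}B_{u-jL}$. The weights add up to one, so this combination commutes with the affine map $T_u^{-1}$. By \eqref{potter1} and $L\ge h$, we have $T_u^{-1}B_{u-jL}\subset[-2jL(4/3)^j,0]^d$. As $\sum_{j\ge1}2jL(2/3)^j=12L$, it follows that
\[
T_u^{-1}A_0\subset2^{-n}\xx'+[-D,1]^d\subset S.
\]
Thus $F(A_0)<\eta W(u)$ by \eqref{window}.

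On the other hand, $F(B_{u-jL})\ge\eta\omega_1^{-j}W(u)$ for $1\le j\le n$, by \eqref{anchor} and \eqref{step}. If $F(A)\ge\eta\omega_1^{-n}W(u)$, then \eqref{Mset} would give $F(A_j)\ge\eta\omega_1^{-j}W(u)$ successively for $j=n-1,\dots,0$, a contradiction. Hence, by \eqref{potter2},
\[
\mu_s(\xx+[0,1]^d)\le\eta\omega_1^{-n}\frac{W(u)}{W(s)}\le2\eta\,\rho^{\,2\log(1/\omega_1)-\kappa M/2},\quad\rho\ge\rho_0.
\]
Choose $M$ so that the exponent is at most $-N-d$, and sum over the integer points $\xx\ge\Zero$ with $\|\xx\|\ge K-1$. This gives the required bound.

\smallskip
(2) Suppose that (L) holds. For $u\ge s$ and $1\le i\le d$, consider the box
\[
A_i(s,u)=\{\yy:\ \bv(s)\le\yy\le\bv(u+h),\ y_i\ge b_i(u)\}.
\]
Comparing endpoints in each coordinate, we see that for $L\ge0$,
\[
A_i(s,u+L)\vee B_u=A_i(u,u+L),\qquad A_i(s,u+L)\wedge B_u=A_i(s,u).
\]
Choose $L=kh$, with $k$ a positive integer, such that $\mu\{\xx\ge\Zero:\|\xx\|\ge L\}<\omega\eta/2$. The boxes $T_u^{-1}A_i(u,u+L)$ converge to a box contained in this set. By Lemma \ref{homog} and \eqref{anchor}, $F(A_i(u,u+L))\le\omega F(B_u)/2$ for large $u$. Now \eqref{Lset} yields
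\[
F(A_i(s,u+L))\le\tfrac12F(A_i(s,u)),\quad u\ge s\ge s_0.
\]
For $0\le j<k$ we have $A_i(s,s+jh)\subset[\bv(s),\bv(s+L)]$, and this box has probability $O(W(s))$. Consequently there is a constant $C_0$ with
\begin{equation}
\label{geom}
F(A_i(s,s+jh))\le C_0\,2^{-j/k}W(s),\quad j=0,1,\dots,\ s\ge s_0.
\end{equation}

Let $\yy\in T_sE_K$, and write $y_l=b_l(r_l)$ with $r_l\ge s$. If $r_i$ is the largest of the $r_l$ and $j=\lfloor(r_i-s)/h\rfloor$, then $\yy\in A_i(s,s+jh)$. Given $\epsilon>0$, \eqref{potter1} shows for large $s$ that $K\le2\epsilon^{-1}e^{\epsilon(j+1)h}$. Summing \eqref{geom} over all $i$ and all such $j$ gives $\mu_s(E_K)=O(K^{-(\log2)/(\epsilon L)})$, uniformly in large $s$. It remains to take $\epsilon=(\log2)/(NL)$.
\end{proof}

The same two conditions make local uniformity unnecessary.

\begin{Pro}
\label{local}
Let $f$ satisfy {\rm(M)} or {\rm(L)}, and let $\lambda_s(\xx)\to\lambda(\xx)\in(0,\infty)$ for almost every $\xx$. Then $\limsup_{s\to\infty}\sup_{\|\xx\|\le R}\lambda_s(\xx)<\infty$ for every $R$.
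\end{Pro}

\begin{proof}
It suffices to show that $\lambda_{s_n}(\xx_n)$ is bounded whenever $s_n\to\infty$ and $\xx_n\to\xx$. Put $\phi(s)=W(s)/\prod_ia_i(s)$. Then $f(T_s\yy)=\phi(s)\lambda_s(\yy)$, and $\phi(s+z)/\phi(s)\to e^{-\kappa z}$ locally uniformly. By \eqref{shift}, $T_s$ maps any given compact set into $O$ for large $s$.

We use the following consequence of convergence in measure. Let $g_n\to g\in(0,\infty)$ almost everywhere on $\R^k$, and let $\UU_n$ be random vectors in a fixed compact set, with densities bounded by a fixed constant. For each $\epsilon>0$ there is $H$, depending only on $g$, the set, the constant and $\epsilon$, such that
\begin{equation}
\label{prob}
\P\big(H^{-1}\le g_n(\UU_n)\le H\big)\ge1-\epsilon\quad\mbox{for large }n.
\end{equation}

(1) Suppose that (M) holds. Let $\UU$ be uniform on $[0,1]^d$, let $z>0$, and put
\[
\UU_n=T_{s_n-z}^{-1}\big\{(T_{s_n}\xx_n+T_{s_n-2z}\UU)/2\big\}.
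\]
By \eqref{shift}, the affine map $\UU\mapsto\UU_n$ converges to $\UU\mapsto(\xx+\UU)/2$. So for large $n$ we have $\|\UU_n\|\le\|\xx\|+1$, and the density of $\UU_n$ is at most $2^{d+1}$. By \eqref{prob} there is $H$, independent of $z$, such that for large $n$ the inequalities $\lambda_{s_n-2z}(\UU)\ge H^{-1}$ and $\lambda_{s_n-z}(\UU_n)\le H$ hold together with positive probability. Then (M) gives
\[
H\phi(s_n-z)\ge\omega\min\big\{\phi(s_n)\lambda_{s_n}(\xx_n),\ H^{-1}\phi(s_n-2z)\big\}.
\]
Choose $z$ with $\omega e^{\kappa z}>H^2$. For large $n$ the minimum must then be its first entry, and so $\limsup_n\lambda_{s_n}(\xx_n)\le He^{\kappa z}/\omega$.

(2) Suppose that (L) holds. Let $\UU$ and $\UU'$ be independent and uniform on $\xx+[1,2]^d$ and $\xx-[1,2]^d$, so that $\UU'\le\xx_n\le\UU$ for large $n$. Define
\begin{align*}
P_k&=(x_{n,1},\dots,x_{n,k},U_{k+1},\dots,U_d),\\
Q_k&=(U'_1,\dots,U'_{k-1},U_k,\dots,U_d),\\
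R_k&=(U'_1,\dots,U'_{k-1},x_{n,k},U_{k+1},\dots,U_d).
\end{align*}
Then $P_0=\UU$, $P_d=\xx_n$, $P_k\vee Q_k=P_{k-1}$ and $P_k\wedge Q_k=R_k$. Applying (L) $d$ times, we get
\begin{equation}
\label{chain}
\lambda_{s_n}(\xx_n)\prod_{k=1}^d\lambda_{s_n}(Q_k)\le\omega^{-d}\lambda_{s_n}(\UU)\prod_{k=1}^d\lambda_{s_n}(R_k).
\end{equation}
By \eqref{prob}, the variables $\lambda_{s_n}(\UU)$ and $1/\lambda_{s_n}(Q_k)$ are bounded in probability.

To treat $R_k$, use Fubini's theorem to choose $\zeta_k$ such that $\lambda_s\to\lambda\in(0,\infty)$ at almost every point of the hyperplane $\{y_k=\zeta_k\}$. By \eqref{shift} and the intermediate value theorem, for large $n$ there is $s_n'=s_n+O(1)$ with $b_k(s_n')+a_k(s_n')\zeta_k=(T_{s_n}\xx_n)_k$. The vector $R_k'=T_{s_n'}^{-1}T_{s_n}R_k$ lies in a fixed compact subset of that hyperplane, with a uniformly bounded density there. Hence $\lambda_{s_n}(R_k)=\lambda_{s_n'}(R_k')\phi(s_n')/\phi(s_n)$ is bounded in probability, again by \eqref{prob}. Since $\lambda_{s_n}(\xx_n)$ is not random, \eqref{chain} shows that it is bounded.
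\end{proof}

We can now prove the closure theorem.

\begin{The}
\label{main}
Let $\XX$ have a density $f$ that satisfies {\rm(M)} or {\rm(L)}. Suppose that for some normalization, $\lambda_s(\xx)\to\lambda(\xx)\in(0,\infty)$ for almost every $\xx\in\R^d$. Then
\begin{equation}
\label{closure}
\lim_{s\to\infty}\frac{\P(\XX>\bv(s)+\av(s)\xx)}{W(s)}=\int_{[\xx,\infty)}\lambda(\yy)\,{\rm d}\yy\in(0,\infty],\quad\xx\in\R^d.
\end{equation}
If $\lambda$ is integrable on $[\Zero,\infty)$, then all these limits are finite, and
\begin{equation}
\label{TV}
\int_{[\xx,\infty)}(1+\|\yy\|)^N\,|\lambda_s(\yy)-\lambda(\yy)|\,{\rm d}\yy\to0\quad\mbox{for all }\xx\in\R^d,\ N\ge0.
\end{equation}
\end{The}

\begin{proof}
By Proposition \ref{local} and bounded convergence, $\lambda_s\to\lambda$ in $L^1$ on compact sets. Thus $\mu_s\stackrel{v}{\to}\mu$, where $\mu$ has density $\lambda$. If $\mu([\Zero,\infty))=\infty$, every upper orthant has infinite measure by \eqref{stab}, and \eqref{closure} follows from Fatou's lemma.

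Otherwise, apply Proposition \ref{bound} with exponent $N+1$, together with \eqref{transfer}, and sum over dyadic shells. This gives
\[
\int_{\{\yy\ge\xx,\ \|\yy\|>K\}}(1+\|\yy\|)^N\lambda_s(\yy)\,{\rm d}\yy=O(1/K),\quad K\to\infty,
\]
uniformly in large $s$. By Fatou's lemma the same bound holds for $\lambda$. Together with $L^1$ convergence on compact sets this proves \eqref{TV}, and \eqref{closure} follows.
\end{proof}

\begin{Rem}
\begin{enumerate}
\item By Remark \ref{time}, under (M) or (L) pointwise convergence in \eqref{Li1} already implies \eqref{Li2}. By Example \ref{counter}, neither class can be enlarged to contain all mixtures of two of its members.
\item In the integrable case, \eqref{TV} shows that the law of $T_s^{-1}\XX$, given $\XX>\bv(s)$, converges in total variation and with all its moments.
\item If only $\mu_s\stackrel{v}{\to}\mu\ne0$ and $\mu([\Zero,\infty))<\infty$ are known, then under (M) or (L) Propositions \ref{criterion} and \ref{bound} still give $\Fbar(T_s\xx)/W(s)\to\mu([\xx,\infty))$. The limit need not have a density.
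\end{enumerate}
\end{Rem}

\section{Rapid variation from distributions to densities}
\label{S3}

We say that $\mu$ has \emph{full support} if it charges every nonempty open subset of $\R^d$. To recover the density from the distribution, it is enough that $\lambda_s$ be nearly decreasing along a small cube of increments.

\begin{Lem}
\label{sandwich}
Let $\mu_s\stackrel{v}{\to}\mu$, where $\mu$ has full support. Suppose that for all $R,\epsilon>0$ there is a cube $Z=\zeta\One+[-\delta,\delta]^d$, with $0<\zeta\le\epsilon$ and $\delta>0$, such that for large $s$,
\begin{equation}
\label{mono}
e^{-\epsilon}\lambda_s(\xx+\vv)\le\lambda_s(\xx)\le e^{\epsilon}\lambda_s(\xx-\vv),\quad\|\xx\|\le R,\ \vv\in Z.
\end{equation}
Then $\lambda_s$ converges locally uniformly to a positive continuous function.
\end{Lem}

\begin{proof}
The function $\bar\lambda_Z(\xx)=\mu(\xx+Z)/|Z|$ is positive and continuous. Since $-Z=Z-2\zeta\One$, \eqref{stab} gives $\mu(\xx-Z)=e^{2\kappa\zeta}\mu(\xx+Z)$. Averaging \eqref{mono} over $\vv\in Z$ and using Lemma \ref{homog}, we obtain
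\[
\limsup_{s\to\infty}\sup_{\|\xx\|\le R}|\log\lambda_s(\xx)-\log\bar\lambda_Z(\xx)|\le(1+2\kappa)\epsilon.
\]
As $\epsilon$ is arbitrary, $\log\lambda_s$ is uniformly Cauchy on $[-R,R]^d$, and its limit is a uniform limit of continuous functions.
\end{proof}

\begin{Pro}
\label{qc}
Let $f$ be quasi-concave on an upper orthant, and let $\mu_s\stackrel{v}{\to}\mu$, where $\mu$ has full support. Then $\lambda_s$ converges locally uniformly to a positive continuous function.
\end{Pro}

\begin{proof}
On any given box, $\lambda_s$ is quasi-concave for large $s$. Let $A=[-R,R]^d$, and let $A_\sigma=\sigma[R,R+1]^d$, $\sigma\in\{-1,1\}^d$, be the unit cubes attached to its corners. If one point is chosen in each $A_\sigma$, the convex hull of these points contains $A$. Indeed, a linear functional with sign pattern $\sigma$ is at least as large at every point of $A_\sigma$ as at every point of $A$.

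Put $2\eta=\min_\sigma\mu(A_\sigma)>0$. Every cube contains a point where $\lambda_s$ is at least its average. So quasi-concavity and \eqref{stab} give, for each $z>0$ and large $s$,
\[
\inf_{A-z\One}\lambda_s\ge\min_\sigma\mu_s(A_\sigma-z\One)\ge\eta e^{\kappa z}.
\]
If also $\lambda_s(\xx)\ge\eta e^{\kappa z}$ for some $\xx\in A$, then the same bound holds on $(\xx+A-z\One)/2\subset A-z\One/2$, so that $\mu_s(A-z\One/2)\ge2^{-d}|A|\eta e^{\kappa z}$. The left side tends to $e^{\kappa z/2}\mu(A)$. We can therefore fix $z$ so large that this is impossible for large $s$. Then $\sup_A\lambda_s\le\inf_{A-z\One}\lambda_s$, and quasi-concavity yields
\[
\lambda_s(\xx-\alpha\vv)\ge\lambda_s(\xx),\quad\xx\in A/2,\ \vv\in z\One+A/2,\ 0\le\alpha\le1.
\]
Take $Z=\alpha(z\One+A/2)$, with $\alpha>0$ so small that $\alpha z\le\epsilon$ and $Z\subset A/4$. Then \eqref{mono} holds for $\xx\in A/4$, and Lemma \ref{sandwich} applies.
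\end{proof}

Every product density is MTP$_2$, so the totally positive case needs a condition on the margins. Let $f_i$ be the $i$th marginal density, defined at every point by integrating $f$, and let $\Fbar_i$ be its survival function. We assume that
\begin{equation}
\label{margin}
a_i(s)f_i(b_i(s))\sim\alpha_iW_1(s),\quad1\le i\le d,
\end{equation}
where $\alpha_i>0$, and $W_1$ is positive and measurable with $W_1(s+z)/W_1(s)\to e^{-z}$ locally uniformly. In the setting of Remark \ref{time}, this says that the $f_i$ are tail equivalent and belong to $\Gamma_{-1}(m)$, as in \cite{Li21}. We have $b_i(s)+a_i(s)\tau=b_i(s+\tau+o(1))$ and $\Fbar_i(b_i(s))=\int_s^\infty a_i(u)f_i(b_i(u))\,{\rm d}u$. Using the bound \eqref{potter2} for $W_1$, we get, locally uniformly in $\tau$,
\begin{equation}
\label{margin2}
\frac{f_i(b_i(s)+a_i(s)\tau)}{f_i(b_i(s))}\to e^{-\tau},\qquad
\frac{\Fbar_i(b_i(s)+a_i(s)\tau)}{W_1(s)}\to\alpha_ie^{-\tau}.
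\end{equation}

\begin{Pro}
\label{tp}
Let $f$ be {\rm MTP}$_2$ and satisfy \eqref{margin}, and let $\mu_s\stackrel{v}{\to}\mu$, where $\mu$ has full support. Then $\lambda_s$ converges locally uniformly to a positive continuous function.
\end{Pro}

\begin{proof}
Fix $R>1$ and $\epsilon\in(0,1)$. We show that there is $\delta\in(0,\epsilon)$ such that for large $s$,
\begin{equation}
\label{aim}
\lambda_s(\tau',\ww)\le e^{3\epsilon}\lambda_s(\tau,\ww)\quad\mbox{if }(\tau,\ww),(\tau',\ww)\in[-R,R]^d,\ \tau\le\tau'\le\tau+\delta.
\end{equation}
The same argument applies to the other coordinates. With the smallest of the resulting $\delta$, \eqref{mono} then holds for $Z=[0,\delta]^d$, with $R-1$ and $3d\epsilon$ in place of $R$ and $\epsilon$, and Lemma \ref{sandwich} completes the proof.

(1) We first obtain an inequality in the opposite direction when $\ww$ is large. For $\vv=(v_2,\dots,v_d)$, put $G(y,\vv)=\int_{\vv'\le\vv}f(y,\vv')\,{\rm d}\vv'$. Let $y\le y'\le y''$ be large. Integrating $f(y,\vv)f(y',\vv')\le f(y',\vv)f(y,\vv')$ over $\vv'\le\vv$ gives
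\[
f(y,\vv)G(y',\vv)\le f(y',\vv)f_1(y).
\]
Next, apply Lemma \ref{tools} (2) with $h_1=f(y',\cdot)$ and $h_3=f(y'',\cdot)$, and with $h_2$ and $h_4$ the restrictions of $f(y'',\cdot)$ and $f(y',\cdot)$ to $(-\infty,\vv]$. This gives $f_1(y')G(y'',\vv)\le f_1(y'')G(y',\vv)$. Integration over $y''>y'$ shows that
\[
G(y',\vv)/f_1(y')\ge\P(X_j\le v_j,\ j\ge2\mid X_1>y').
\]
Combining the two displays,
\[
f(y',\vv)\ge f(y,\vv)\,\frac{f_1(y')}{f_1(y)}\Big(1-\sum_{j=2}^d\frac{\Fbar_j(v_j)}{\Fbar_1(y')}\Big).
\]
Let $B=[H,H+1]^{d-1}$ and $g_s(\tau)=\int_B\lambda_s(\tau,\ww)\,{\rm d}\ww$. By \eqref{margin2}, we can fix $H\ge R$ so large that for large $s$,
\begin{equation}
\label{gmono}
g_s(\tau')\ge e^{-\epsilon}g_s(\tau)\quad\mbox{if }\tau,\tau'\in[-R-1,R+1],\ \tau\le\tau'\le\tau+\epsilon/2.
\end{equation}

(2) For $0<\delta\le\epsilon/4$, put $I_\tau=[\tau-\delta,\tau]$ and $\psi(\tau)=\mu(I_\tau\times B)>0$. By Lemma \ref{homog}, $\mu$ inherits \eqref{Lset} with $\omega=1$. Apply it to the boxes $I_{\tau+2\delta}\times B$ and $I_\tau\times(B+z\One)$, where $z>0$, and use \eqref{stab}. The result is
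\[
\psi(\tau+2\delta)\psi(\tau-z)\le\psi(\tau+2\delta-z)\psi(\tau).
\]
Thus $\psi(\tau+2\delta)/\psi(\tau)$ is non-increasing in $\tau$. With $J=[-R-1,-R]$, it follows that
\[
\sup_{\tau\ge-R}\frac{\psi(\tau+2\delta)}{\psi(\tau)}\le\frac{\int_J\psi(\sigma+2\delta)\,{\rm d}\sigma}{\int_J\psi(\sigma)\,{\rm d}\sigma}.
\]
By Fubini's theorem and Lemma \ref{homog}, both integrals are asymptotic to $\delta\mu(J\times B)$ as $\delta\to0$. Fix $\delta$ so that their ratio is at most $e^{\epsilon/2}$.

(3) Let $\tau,\tau',\ww$ be as in \eqref{aim}. By \eqref{gmono},
\[
\delta g_s(\tau)\ge e^{-\epsilon}\mu_s(I_\tau\times B),\qquad\delta g_s(\tau')\le e^{\epsilon}\mu_s(I_{\tau+2\delta}\times B).
\]
The two measures converge to $\psi(\tau)$ and $\psi(\tau+2\delta)$, uniformly in $|\tau|\le R$. So for large $s$ we have $0<g_s(\tau)<\infty$ and $g_s(\tau')\le e^{3\epsilon}g_s(\tau)$. Every $\ww'\in B$ satisfies $\ww'\ge\ww$, whence $\lambda_s(\tau',\ww)\lambda_s(\tau,\ww')\le\lambda_s(\tau',\ww')\lambda_s(\tau,\ww)$. Integration over $\ww'\in B$ gives $\lambda_s(\tau',\ww)g_s(\tau)\le g_s(\tau')\lambda_s(\tau,\ww)$, and \eqref{aim} follows.
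\end{proof}

Combined with Theorem \ref{main}, these propositions give an equivalence.

\begin{The}
\label{converse}
Let $f$ be quasi-concave on an upper orthant, or let $f$ be {\rm MTP}$_2$ and satisfy \eqref{margin}. The following are equivalent.
\begin{enumerate}
\item $\lambda_s$ converges almost everywhere to a positive finite function $\lambda$ that is integrable on $[\Zero,\infty)$.
\item $\lambda_s$ converges locally uniformly to a positive continuous function $\lambda$ that is integrable on $[\Zero,\infty)$.
\item $\Fbar(T_s\xx)/W(s)$ has a finite limit $\Lambda(\xx)$ for every $\xx\in\R^d$, and $\Lambda$ assigns positive mass, by inclusion--exclusion, to every box with nonempty interior.
\end{enumerate}
In this case $\Lambda(\xx)=\int_{[\xx,\infty)}\lambda(\yy)\,{\rm d}\yy$, and \eqref{TV} holds.
\end{The}

\begin{proof}
Clearly (2) implies (1), and by Theorem \ref{main}, (1) implies (3) and the final assertion. Assume (3). Then $\mu_s(A)$ converges for every box $A$. Approximation by step functions shows that $\int\psi\,{\rm d}\mu_s$ converges for every continuous $\psi$ with compact support, so $\mu_s\stackrel{v}{\to}\mu$ for some $\mu$. Since $\mu(A)\ge\lim\mu_s(A)$ for boxes, $\mu$ has full support. Proposition \ref{qc} or \ref{tp} gives the convergence in (2), and $\int_{[\Zero,\infty)}\lambda\le\Lambda(\Zero)$ by Fatou's lemma.
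\end{proof}

For copulas the marginal condition is automatic. Thus, for MTP$_2$ copulas and limits of full support, the uniformity assumed in \cite[Propositions 1.3 and 2.8]{Li21} becomes a conclusion.

\begin{Cor}
\label{copula}
Let $C$ be a copula with survival function $\overline C$ and an {\rm MTP}$_2$ density $c$ on $(0,1)^d$ whose univariate marginal integrals equal one at every point. Let $\kappa>0$, and let $\ell$ be slowly varying at $0$. The following are equivalent as $u\to0^+$.
\begin{enumerate}
\item $c(\One-u\ww)/(u^{\kappa-d}\ell(u))\to\lambda_U(\ww)\in(0,\infty)$ for almost every $\ww\in(0,\infty)^d$, and $\lambda_U$ is integrable on $(0,1]^d$.
\item $\overline C(\One-u\ww)/(u^{\kappa}\ell(u))\to b_U(\ww)<\infty$ for every $\ww\in(0,\infty)^d$, and $b_U$ assigns positive mass to every box in $(0,\infty)^d$ with nonempty interior.
\end{enumerate}
In this case the quotient in {\rm(1)} converges locally uniformly on $(0,\infty)^d$, and $b_U(\ww)=\int_{(\Zero,\ww]}\lambda_U$.
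\end{Cor}

\begin{proof}
Give $C$ standard exponential margins; the resulting density is MTP$_2$. Take $\bv(s)=s\One$, $u=e^{-s}$ and $W(s)=u^\kappa\ell(u)$. Then \eqref{margin} holds with $W_1(s)=e^{-s}$. With $\ww=e^{-\xx}$, the function $\lambda_s(\xx)$ is $\prod_iw_i$ times the quotient in (1), and $\Fbar(T_s\xx)/W(s)$ is the quotient in (2). Apply Theorem \ref{converse}.
\end{proof}

\begin{Exa}
Consider a Markov tree copula, with density $\prod c_{ij}(u_i,u_j)$, where the product runs over the edges of a tree on $\{1,\dots,d\}$. Suppose that each bivariate copula satisfies the hypotheses of Corollary \ref{copula} and its statement (2), with $\kappa_{ij}$ and $\ell_{ij}$. The corollary supplies bivariate tail densities $\lambda_{ij}$. Their product is the tail density of the tree copula, for
\[
\kappa=1+\sum(\kappa_{ij}-1),\qquad\ell=\prod\ell_{ij}.
\]
The tree density is MTP$_2$, so Theorem \ref{main} gives
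\[
\frac{\overline C(\One-u\ww)}{u^\kappa\ell(u)}\to\int_{(\Zero,\ww]}\prod\lambda_{ij}(v_i,v_j)\,{\rm d}\vv.
\]
Whenever this integral is finite, the bivariate tail dependence functions thus determine the $d$-variate one.
\end{Exa}

\section{Rapid variation for skew-elliptical distributions}
\label{S4}

A skew-elliptical vector $\YY$ in the sense of \cite{BD01} has density
\begin{equation}
\label{SE}
f(\yy)=2(\det\Sigma)^{-1/2}\int_{-\infty}^{(\yy-\xxi)\ttheta^\top}g\big(r^2+(\yy-\xxi)\Sigma^{-1}(\yy-\xxi)^\top\big)\,{\rm d}r.
\end{equation}
Here $\xxi\in\R^d$, $\Sigma$ is positive-definite, $g$ is a $(d+1)$-dimensional density generator, and $\ttheta=\ddelta\Sigma^{-1}/(1-\ddelta\Sigma^{-1}\ddelta^\top)^{1/2}$ for a skewness vector $\ddelta$. We assume that $g$ is eventually non-increasing and that $g\in\Gamma_{-1}(\nu)$ for a self-neglecting function $\nu$. Write $\tau_-=\min\{\tau,0\}$, and put
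\[
Q(\yy)=\yy\Sigma^{-1}\yy^\top+(\yy\ttheta^\top)_-^2,\qquad
\Psi(\tau)=\int_{-\infty}^{\tau}e^{-(\rho^2-\tau_-^2)}\,{\rm d}\rho.
\]
The function $\Psi$ is positive and continuous, tends to $\sqrt\pi$ at $+\infty$, and is asymptotic to $1/(2|\tau|)$ at $-\infty$.

\begin{Pro}
\label{SEdens}
With $q=Q(\yy-\xxi)$ and $\tau=(\yy-\xxi)\ttheta^\top/\sqrt{\nu(q)}$,
\[
f(\yy)\sim2(\det\Sigma)^{-1/2}\sqrt{\nu(q)}\,g(q)\,\Psi(\tau),\quad\|\yy\|\to\infty.
\]
\end{Pro}

\begin{proof}
Let $G_q(v)=g(q+\nu(q)v)/g(q)$. The substitution $r=\sqrt{\nu(q)}\rho$ turns the integral in \eqref{SE} into
\[
\sqrt{\nu(q)}\,g(q)\int_{-\infty}^\tau G_q(\rho^2-\tau_-^2)\,{\rm d}\rho,
\]
where $\rho^2-\tau_-^2\ge0$. Apply Remark \ref{time} with $m=\nu$, $V=g$ and $\kappa=1$. Then \eqref{potter1} and \eqref{potter2}, with $\epsilon=1/6$, give $G_q(v)\le2\min\{1,(12/v)^3\}$ for $v>0$ and large $q$. Hence $\sup_{v\ge0}(1+v)^2|G_q(v)-e^{-v}|\to0$.

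It remains to check that $\int_{-\infty}^\tau(1+\rho^2-\tau_-^2)^{-2}\,{\rm d}\rho=O(\Psi(\tau))$ uniformly in $\tau$. This is clear for $\tau\ge0$. For $\tau<0$, substitute $v=\rho^2-\tau^2$. With the decreasing weight $w(v)=(v+\tau^2)^{-1/2}/2$, the integral equals
\[
\int_0^\infty\frac{w(v)}{(1+v)^2}\,{\rm d}v\le\sum_{k\ge1}k^{-2}\int_0^1w(v)\,{\rm d}v\le2e\int_0^\infty e^{-v}w(v)\,{\rm d}v=2e\Psi(\tau).\qedhere
\]
\end{proof}

\begin{The}
\label{SEthm}
Let $\YY$ have density \eqref{SE}, with $g\in\Gamma_{-1}(\nu)$ eventually non-increasing. Put
\[
\pp=\One\Sigma^{-1}+(\One\ttheta^\top)_-\,\ttheta,\qquad m(t)=\frac{\nu(Q(t\One-\xxi))}{2t}.
\]
Then $m$ is self-neglecting, $f(t\One+m(t)\xx)/f(t\One)\to\exp(-\pp\xx^\top)$ locally uniformly, and for all $\xx\in\R^d$,
\[
\lim_{t\to\infty}\frac{\P(\YY>t\One+m(t)\xx)}{m^d(t)f(t\One)}=
\begin{cases}
\exp(-\pp\xx^\top)\big/\prod_{i=1}^dp_i&\mbox{if all }p_i>0,\\
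\infty&\mbox{otherwise.}
\end{cases}
\]
In the first case \eqref{TV} holds as well.
\end{The}

\begin{proof}
Let $q_t=Q(t\One-\xxi)$ and $\kappa=\pp\One^\top=Q(\One)>0$. Then $q_t\sim\kappa t^2$, so $\nu(q_t)=o(t^2)$ and $m(t)=o(t)$. The gradient of $Q$ is Lipschitz and equals $2t\pp$ at $t\One$. Hence, locally uniformly in $\xx$,
\[
Q(t\One-\xxi+m(t)\xx)=q_t+m(t)\{2t\,\pp\xx^\top+O(1+m(t))\}=q_t+\nu(q_t)\{\pp\xx^\top+o(1)\}.
\]
On passing from $t\One$ to $t\One+m(t)\xx$ in Proposition \ref{SEdens}, therefore, $\nu(q)$ is multiplied by $1+o(1)$ and $g(q)$ by $\exp(-\pp\xx^\top)+o(1)$. Since $m(t)/\sqrt{\nu(q_t)}\to0$, the argument $\tau$ is replaced by $(1+o(1))\tau+o(1)$. By the properties of $\Psi$ listed above, this multiplies $\Psi(\tau)$ by $1+o(1)$, uniformly in $\tau$. The density limit follows.

Taking $\xx=z\One$ shows that $m$ is self-neglecting and that $V(t)=\{m^d(t)f(t\One)\}^{1/\kappa}$ belongs to $\Gamma_{-1}(m)$. If $O$ is a sufficiently remote orthant, the integrand in \eqref{SE}, extended by zero to $r>(\yy-\xxi)\ttheta^\top$, is quasi-concave in $(\yy,r)\in O\times\R$. So $f$ satisfies (M) by Remark \ref{classes} (1), and Theorem \ref{main} applies with $\lambda(\xx)=\exp(-\pp\xx^\top)$.
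\end{proof}

\begin{Rem}
\begin{enumerate}
\item Theorems 3.6 and 3.8 of \cite{Li21} have $\One\Sigma^{-1}$ in place of $\pp$. The extra term is needed when $\One\ttheta^\top<0$. No sign condition on $\ddelta$ is required here.
\item The quadratic max-domain condition of \cite{JL19,Li21} applies one auxiliary function to all multiples of a quadratic form, which forces $\nu$ to be slowly varying. Among the generators proportional to $\exp(-v^\beta/2)$ it admits only $\beta=1$, while Theorem \ref{SEthm} admits every $\beta>0$.
\item Orthant probabilities of $\YY$ are multiples of orthant probabilities of a $(d+1)$-dimensional elliptical vector. Hashorva \cite{Ha07} obtained exact asymptotics for such probabilities by quadratic programming; see also \cite{BPS17} for the bivariate skew-normal case. We do not claim the probability estimate as new where it overlaps with these works. The purpose here is to identify the tail density and to decide when it determines the joint tail.
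\end{enumerate}
\end{Rem}

\begin{Exa}
Take the bivariate skew-normal law with $\xxi=\Zero$, $\Sigma$ the identity and $\ddelta=(-1/2,-1/2)$. Its margins are identical, and
\[
f(y_1,y_2)=2\varphi(y_1)\varphi(y_2)\Phi\big(-(y_1+y_2)/\sqrt2\big),
\]
where $\Phi$ is the standard normal distribution function. Here $\nu=2$, $m(t)=1/t$ and $\pp=(2,2)$, whereas $\One\Sigma^{-1}=(1,1)$. Since $f(t,t)\sim e^{-2t^2}/(2\pi^{3/2}t)$, Theorem \ref{SEthm} gives
\[
\P\big(Y_1>t+x_1/t,\ Y_2>t+x_2/t\big)\sim\frac{e^{-2t^2}}{8\pi^{3/2}t^3}\,e^{-2x_1-2x_2}.
\]
\end{Exa}

\section{Concluding remarks}
\label{S5}

A light-tailed density that converges locally uniformly to a limit integrable on upper orthants has the closure property exactly when the tightness condition \eqref{tight} holds. The midpoint and lattice conditions supply this tightness, and they allow almost everywhere convergence in place of local uniformity. They are sufficient conditions only. When the tail density is not integrable, Theorem \ref{main} shows that the joint tail is of larger order than $W$, but does not identify that order.

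The converse, unlike the closure theorem, does not tolerate a constant factor in the shape condition. The density $2^{-d}e^{-\sum_i|y_i|}\{1+\frac12\sin(y_1^3)\sin(y_2^3)\}$ satisfies (M) and (L) and has Laplace margins. Its joint tail is asymptotic to that of independent Laplace variables, yet its rescaled density oscillates. It would be of interest to find one condition that contains both (M) and (L), and to extend Theorem \ref{converse} to limits without full support.

\end{document}
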